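# A Converse to the Contraction Principle for Rademacher Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rademacher averages of a class control its fat-shattering dimension, and they do not grow under convex hulls, translations or 1-Lipschitz maps. We show that, up to an absolute constant, no smaller parameter has these properties. If the Rademacher average on some sample of size $n$ is at least $\varepsilon n$, then the three operations turn the class into one which $c\varepsilon$-shatters $n$ points. For classes bounded by 1 which contain the constants 0 and 1, we prove a version for every fixed sample, and we show that $\log^*(1/\varepsilon)+3$ convex hulls suffice to shatter the $n$ points. This number is optimal up to an additive constant.

## 1 Introduction

Many bounds on Rademacher averages are assembled from three rules: the averages are unchanged by convex hulls, are unchanged by translations, and do not increase under a 1-Lipschitz map. Norm-based bounds for neural networks, for example, apply such rules layer by layer [2, 9, 13].

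In [11], Mendelson introduced a parameter $\mathrm{rav}_\varepsilon(F)$, defined through the Rademacher averages, which controls the Glivenko-Cantelli sample complexity. It dominates the fat-shattering dimension and, unlike that dimension, behaves well under the three rules. It can also be much larger. The constant functions with values in $[-1,1]$ shatter only one point, yet their $\mathrm{rav}_\varepsilon$ is of order $\varepsilon^{-2}$. We ask whether this loss is forced. Is there a smaller parameter which dominates the fat-shattering dimension and obeys the same rules?

The known ways of deducing shattering from a large average come from the Elton-Pajor theorem [8, 14, 18]. Its optimal form, due to Mendelson and Vershynin [12], gives $\mathrm{rav}_\varepsilon(F)\le C\varepsilon^{-2}\mathrm{fat}_{c\varepsilon}(F)$ for classes bounded by 1. Rudelson and Vershynin [15] bound the averages by an integral over all scales, and the sharp sample complexity at the optimal scale is found in [1]. These results concern the sets shattered by $F$ itself, for which the factor $\varepsilon^{-2}$ cannot be removed. A convex hull may greatly increase the entropy of a class [6], but it does nothing to the class of constants.

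We show that alternating convex hulls with contractions closes the gap. Up to an absolute constant in the scale, $\mathrm{rav}_\varepsilon(F)$ is the largest fat-shattering dimension which the three operations can produce from $F$ (Theorem 2). The answer to the question is therefore negative. We then give a version for a fixed sample (Theorem 3) and determine how many alternations are needed (Theorems 4 and 5). An axiomatic description of a different kind, in terms of approximation errors, appears in [7].

We first fix notation and collect the facts that we use. Classes are nonempty and uniformly bounded, and $B(L_\infty(\Omega))$ is the set of functions on $\Omega$ bounded by 1. Vectors are multiplied coordinatewise, $\mathbf 1=(1,\dots,1)$, and $c,C$ are positive absolute constants. Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(l+1)=2^{\mathrm{tow}(l)}$, and let $\log^*t$ be the least $l$ with $\mathrm{tow}(l)\ge t$.

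For a sample $\omega\in\Omega^n$, in which points may repeat, let $F/\omega=\{(f(\omega_i))_{i=1}^n: f\in F\}$. The sample is *$\varepsilon$-shattered* if there is $s\in\mathbb R^n$ such that for every $\sigma\in\{-1,1\}^n$ some $t\in F/\omega$ satisfies $\sigma_i(t_i-s_i)\ge\varepsilon$ for all $i$. The supremum of the sizes of such samples is $\mathrm{fat}_\varepsilon(F)$.

**Definition 1.** Let $\sigma$ be uniform on $\{-1,1\}^n$. For a bounded set $T\subset\mathbb R^n$ and a class $F$, put
$$r(T)=\mathbb E\sup_{t\in T}\langle\sigma,t\rangle,\qquad r_n(F)=\sup_{\omega\in\Omega^n}r(F/\omega),\qquad \mathrm{rav}_\varepsilon(F)=\sup\{n\ge0:r_n(F)\ge\varepsilon n\}.$$

The definition in [11] has an absolute value inside the supremum, and is ours applied to $F\cup(-F)$. A *box* is a product of closed intervals. For a box $Q$, $r(Q)$ is half the sum of its side lengths.

**Definition 2.** Regard $F$ as a class on $\Omega\times\mathbb N$ by setting $f(\omega,j)=f(\omega)$. A *descendant* of $F$ is a class obtained from it by finitely many operations
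$$H\mapsto\mathrm{conv}(H),\qquad H\mapsto H+g,\qquad H\mapsto\{\Phi\circ h:h\in H\},$$
where each step uses a single bounded function $g$ or a single 1-Lipschitz $\Phi:\mathbb R\to\mathbb R$. The *depth* is the number of convex hulls used. Descendants of a set $T\subset\mathbb R^n$ are defined by the same operations in $\mathbb R^n$.

The index $j$ allows $g$ to distinguish repeated points, as a label does in a loss class. Without it, no descendant could shatter more than $|\Omega|$ points. A sample lifts to the distinct points $(\omega_i,i)$, so every descendant of $F/\omega$ is the restriction of a descendant of $F$ of the same depth. The operations preserve inclusions, and if $S$ is a descendant of $T$ then $aS$ is a descendant of $aT$ for $a>0$.

A *contraction* of $\mathbb R^n$ will mean a map $\varphi(t)=(\varphi_i(t_i))_{i=1}^n$ in which every $\varphi_i$ is 1-Lipschitz.

**Lemma 1.** *Let $T\subset\mathbb R^n$ be bounded and let $\varphi$ be a contraction.*

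1. *$r(\mathrm{conv}\,T)=r(T+g)=r(T)\ge r(\varphi(T))$.*
2. *$\varphi(T)$ is a descendant of $T$ of depth 0.*
3. *Every descendant $G$ of $F$ satisfies $\mathrm{fat}_\varepsilon(G)\le\mathrm{rav}_\varepsilon(G)\le\mathrm{rav}_\varepsilon(F)$.*

*Proof.* The equalities in 1 are immediate. The inequality is the contraction principle without absolute values; see the proof of [10, Theorem 4.12].

For 2, suppose that $T\subset[-A,A]^n$ and translate by $g_i=3Ai$. Apply a continuous $\Phi$ which equals $\varphi_i(\cdot-g_i)$ plus a constant on each $[g_i-A,g_i+A]$ and is locally constant elsewhere. Then subtract the constants.

On an $\varepsilon$-shattered sample, $\sup_t\langle\sigma,t-s\rangle\ge\varepsilon n$ for every $\sigma$. Together with 1, this gives 3. ∎

**Lemma 2.** *For positive integers $m$ and $k\le n$,*
$$r_{mk}(F)\ge\sqrt{m/2}\;r_k(F),\qquad r_k(F)\le2\sqrt{k/n}\;r_n(F).$$

*Proof.* Repeat each point of a sample $m$ times. The sums $S_i$ of the signs attached to the copies are distributed as $\sigma_i|S_i|$, and $\mathbb E|S_i|\ge\sqrt{m/2}$ by Khintchine's inequality [17]. Jensen's inequality gives the first claim. It also shows that $r_n(F)$ is nondecreasing in $n$, so the second claim follows with $m=\lfloor n/k\rfloor\ge n/2k$. ∎

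The following estimates are needed only in Section 4.2. The first is due to Dudley and the second to Mendelson (see [11, Theorems 2 and 3, Remark 1]). Here $\mathcal N(t,T)$ is the covering number of $T$ at radius $t$ in the norm $(n^{-1}\sum z_i^2)^{1/2}$.

**Theorem 1.** *For bounded $T\subset\mathbb R^n$, $r(T)\le C\sqrt n\int_0^\infty\log^{1/2}\mathcal N(t,T)\,dt$. If $F\subset B(L_\infty(\Omega))$, $0<t<1$ and $d=\max\{1,\mathrm{fat}_{t/8}(F)\}$, then $\log\mathcal N(t,F/\omega)\le Cd\log^2(2d/t)$ for every sample $\omega$.*

Finally, for a function $u$ on $\{-1,1\}^n$, let $\partial_iu$ be half the difference between its values at $\sigma_i=1$ and at $\sigma_i=-1$. Thus $\mathbb E\partial_iu=\mathbb E\sigma_iu$. A map $x:\{-1,1\}^n\to\mathbb R^n$ is *monotone* if $\partial_ix_i\ge0$ for all $i$, and its *gains* are the numbers $b_i=\mathbb E\sigma_ix_i$.

A *selector* of a finite set $T$ assigns to each $\sigma$ a point $x(\sigma)\in T$ maximizing $\langle\sigma,\cdot\rangle$. Its gains sum to $r(T)$. It is monotone, as one sees by adding the optimality inequalities at two neighbouring sign vectors.

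## 2 The Box Lemma and its Applications

The proof of the main theorem has two steps. We first convert a martingale with values in a convex set into a box inside a descendant. The $i$-th side of the box is long if the $i$-th step is likely to move the $i$-th coordinate. We then show that on a nearly extremal sample, the martingale of a selector has this property.

**Lemma 3.** *Let $K\subset\mathbb R^n$ be bounded and convex, let $J\subset\{1,\dots,n\}$, and let $\beta_i>0$ for $i\in J$. There is a convex descendant $K'$ of $K$ with the following properties.*

1. *Every point of $K$ which vanishes on $J$ belongs to $K'$.*
2. *For every map $z:\{-1,1\}^J\to K$, the set $K'$ contains $Q\times\{(\mathbb Ez_i)_{i\notin J}\}$. Here $Q\subset\mathbb R^J$ is a box which depends only on $(z_i)_{i\in J}$ and has side lengths*
$$\beta_i\Pr\{|d_i|\ge2\beta_i\},\qquad d_i=\mathbb E(\sigma_iz_i\mid\sigma_j,\ j\in J,\ j<i).$$

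*Proof.* Assume that $J=\{1,\dots,s\}$. Let $\varphi^{(i)}$ replace $t_i$ by $\mathrm{dist}(t_i,2\beta_i\mathbb Z)$ and leave the other coordinates unchanged. Put
$$K_{s+1}=K,\qquad K_i=\mathrm{conv}\,\varphi^{(i)}(K_{i+1}),\qquad K'=K_1.$$
The first property is clear.

Write $\mathbb E_i$ for expectation given $\sigma_1,\dots,\sigma_{i-1}$, and fix $w\in\{0,1\}^s$. Let $\zeta_i=w_i\beta_i$ if $|d_i|\ge2\beta_i$, and let $\zeta_i=\mathrm{dist}(\mathbb E_iz_i,2\beta_i\mathbb Z)$ otherwise. Let $z^{(i)}$ be $z$ with $z_j$ replaced by $\zeta_j$ for $i\le j\le s$. We show by downward induction that $\mathbb E_iz^{(i)}\in K_i$. For $i=s+1$ this says that $z\in K$.

Fix $\sigma_1,\dots,\sigma_{i-1}$. The two values of $\mathbb E_{i+1}z^{(i+1)}$ span a segment in $K_{i+1}$ with midpoint $P=\mathbb E_iz^{(i+1)}$. Along this segment the $i$-th coordinate runs between $\mathbb E_iz_i-|d_i|$ and $\mathbb E_iz_i+|d_i|$.

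If $|d_i|<2\beta_i$, then $\varphi^{(i)}(P)=\mathbb E_iz^{(i)}$. Otherwise, $P$ is a convex combination of two points of the segment whose $i$-th coordinates lie in $w_i\beta_i+2\beta_i\mathbb Z$. The same combination of their images under $\varphi^{(i)}$ is $P$ with its $i$-th coordinate replaced by $w_i\beta_i$, which is again $\mathbb E_iz^{(i)}$.

Thus $\mathbb Ez^{(1)}\in K'$ for every $w$. Since $\mathbb E\zeta_i$ equals $w_i\beta_i\Pr\{|d_i|\ge2\beta_i\}$ plus a term independent of $w$, these points are the vertices of the required box. ∎

**Lemma 4.** *Let $\rho=r_N(F)/N>0$. Choose $\omega\in\Omega^N$ and a finite $T\subset F/\omega$ with $r(T)\ge\rho N/2$, and let $x$ be a selector of $T$.*

1. *At least $N/64$ of the gains of $x$ are at least $\rho/4$.*
2. *The coordinates can be ordered so that $d_i=\mathbb E(\sigma_ix_i\mid\sigma_1,\dots,\sigma_{i-1})$ satisfy $\sum_i\Pr\{d_i\ge\rho/4\}\ge N/128$.*

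*Proof.* For a set of coordinates $A$ and $i\notin A$, put $d_i^A=\mathbb E(\sigma_ix_i\mid\sigma_A)$, and let $S^A=\{i\notin A:d_i^A\ge\rho/4\}$. Given $\sigma_A$, the set $S^A$ is fixed and its signs are still uniform. By Lemma 2,
$$\sum_{i\in S^A}d_i^A\le r_{|S^A|}(F)\le2\rho\sqrt{N|S^A|}.$$

Let $\pi$ be a uniform random permutation, independent of $\sigma$. For a given $j$, put $A=\{\pi(1),\dots,\pi(j-1)\}$, $m=N-j+1$ and
$$q_j=\Pr\{d^A_{\pi(j)}\ge\rho/4\}=\mathbb E|S^A|/m.$$
Then
$$\frac\rho2\le\frac{r(T)}N=\mathbb Ed^A_{\pi(j)}=\frac1m\,\mathbb E\sum_{i\notin A}d_i^A\le\frac\rho4+2\rho\sqrt{\frac{Nq_j}m}.$$
Hence $q_j\ge m/(64N)$. The case $j=1$ is the first claim. Summing gives $\sum_jq_j\ge N/128$, so some permutation satisfies the second. ∎

**Theorem 2.** *For every class $F$ and every $\varepsilon>0$,*
$$\sup_G\mathrm{fat}_\varepsilon(G)\le\mathrm{rav}_\varepsilon(F)\le\sup_G\mathrm{fat}_{c\varepsilon}(G),$$
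*where $G$ runs over the descendants of $F$ and $c=10^{-5}$.*

*Proof.* The first inequality is in Lemma 1. Suppose that $r_n(F)\ge\varepsilon n$ with $n\ge1$, and put $N=256n$. By Lemma 2, $\rho=r_N(F)/N\ge\varepsilon/23$.

Take the sample, selector and ordering of Lemma 4. At least $N/256=n$ indices satisfy $\Pr\{d_i\ge\rho/4\}\ge1/256$. Apply Lemma 3 to $\mathrm{conv}(F/\omega)$, with $J=\{1,\dots,N\}$ and $\beta_i=\rho/8$. The resulting box has $n$ sides of length at least $\rho/2048\ge2\cdot10^{-5}\varepsilon$, and the corresponding points are $10^{-5}\varepsilon$-shattered. ∎

The constant does not depend on the uniform bound of $F$. In comparison with the inequality from [12] quoted in the introduction, passing to a descendant removes the entire factor $\varepsilon^{-2}$.

### 2.1 Application: Minimality of rav

**Corollary 1.** *Let $D_\varepsilon$ be a parameter of classes with $D_\varepsilon\ge\mathrm{fat}_\varepsilon$ for all $\varepsilon$. Assume that it does not increase when a class is replaced by a descendant. Then $D_{c\varepsilon}(F)\ge\mathrm{rav}_\varepsilon(F)$ for every $F$ and $\varepsilon$.*

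This is immediate from Theorem 2. By Lemma 1, $\mathrm{rav}$ itself satisfies the hypotheses.

### 2.2 Application: Loss Classes and Sufficient Statistics

Corollary 2 of [11] concerns the loss class of a convex hull. For the absolute loss, iterating that one construction is enough.

**Corollary 2.** *Theorem 2 remains true if the only operation allowed is $H\mapsto\{|h-g|:h\in\mathrm{conv}(H)\}$.*

*Proof.* We write a sawtooth as a composition of folds, a device familiar from [19]. The maps $t\mapsto|t-a|$ with $a\in2\beta\mathbb Z$ preserve $\mathrm{dist}(t,2\beta\mathbb Z)$, and finitely many of them carry a given bounded set into $[0,2\beta]$. On that interval the distance equals $\big||t-\beta|-\beta\big|$.

This produces the maps $\varphi^{(i)}$ of Lemma 3 up to translations, since the other coordinates are only translated if $g$ is sufficiently negative on them. Later choices of $g$ absorb these translations, and the additional convex hulls only enlarge the sets. ∎

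Following [11], linear combinations of evaluations at sample points are called *$\varepsilon$-sufficient statistics* if any two functions of the class on which they agree are at squared $L_2(\mu)$ distance less than $\varepsilon$.

**Corollary 3.** *If $n\ge1$ and $r_n(F)\ge10^5\sqrt\varepsilon\,n$, then for some descendant of $F$ and some measure $\mu$, every set of $\varepsilon$-sufficient statistics has more than $n/2$ elements.*

*Proof.* By the proof of Theorem 2, the restriction of some descendant to $n$ points contains a cube $s+[-\sqrt\varepsilon,\sqrt\varepsilon]^n$. Let $\mu$ be uniform on these points. Intersect $[-\sqrt\varepsilon,\sqrt\varepsilon]^n$ with the kernel of at most $n/2$ functionals. An extreme point $v$ of this section has at least $n/2$ coordinates equal to $\pm\sqrt\varepsilon$. The vectors $s\pm v$ have the same statistics, and their squared distance is at least $2\varepsilon$. ∎

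By Lemma 2, one may take $n$ of order $\varepsilon^{-1}$ whenever $F$ has two elements. Hence the bound $O(\varepsilon^{-1})$ in [11, Theorem 13] cannot be improved by any estimate which passes to descendants.

## 3 Folding Estimates

Lemma 3 uses one convex hull per coordinate, and Lemma 4 needs a nearly extremal sample. We now give a second construction, which allows us to remove either restriction.

The idea comes from Minkowski symmetrization [4]. The Minkowski average of the $2^n$ coordinate reflections of a compact convex set contains a box with the same value of $r$. Averaging different reflections of a set is not one of our operations. However, a triangle wave applied to suitable translates of a set produces many reflections at once. Averaging them makes the entries of a selector much smaller and nearly preserves its gains. A much finer wave can then be used, which leaves room for exponentially more translates.

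Set
$$k_1=2^{11},\qquad k_{l+1}=2^{k_l/16},\qquad \tau_1=2,\qquad\tau_l=k_l^{-4}\ \ (l\ge2),\qquad\lambda_l=1-\frac1{k_l}.$$
Thus $2^{-k_l}=\tau_{l+1}^4$. Let $\psi_l$ be the 1-Lipschitz function determined by
$$\psi_l(t)=t\quad\text{for }|t|\le\tau_l,\qquad\psi_l(t+2\tau_l)=-\psi_l(t).\tag{1}$$

### 3.1 Averaging over Reflections

Fix a monotone map $x:\{-1,1\}^n\to[-1,1]^n$ with positive gains $b_i$. Put
$$I_l=\{i:2b_i\le\tau_l\},\qquad J_l=I_l\setminus I_{l+1},$$
and let $L$ be the last index with $I_L\neq\emptyset$. The sets $J_1,\dots,J_L$ partition the coordinates according to the size of their gains.

For $l\le L$, let $v^l_1,\dots,v^l_{k_l}$ be uniform random vectors in $\{0,1\}^{I_l}$, extended by zero to $\mathbb R^n$. They are independent of each other and of $\sigma$. For $a\in\{0,1\}^{k_l}$ put
$$h^l(a)=\sum_ja_jv^l_j,\qquad\delta^l_i(a)=(-1)^{h^l_i(a)}.$$
Starting from $x^0=x$, define for $\sigma\in\{-1,1\}^{I_l}$
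$$y_i^l(\sigma)=2^{-k_l}\sum_a\delta_i^l(a)\,\psi_l\big(\lambda_lx_i^{l-1}(\sigma\delta^l(a))\big),\qquad i\in I_l.\tag{2}$$
For $i\in I_{l+1}$, let $x_i^l$ be the average of $y_i^l$ over the signs in $J_l$. It is a function on $\{-1,1\}^{I_{l+1}}$.

**Lemma 5.** *If $i\in J_m$, then $\mathbb E|\sigma_iy_i^m-b_i|\le3b_i/k_1$, where the expectation is over $\sigma$ and the vectors $v^l_j$.*

*Proof.* For $l\le m$ put $u^l=\psi_l(\lambda_lx_i^{l-1})$ and $\nu_l=\mathbb E_\sigma\sigma_iu^l$. For a fixed sign vector $\delta$ and any function $u$,
$$\partial_i[\delta_iu(\sigma\delta)]=(\partial_iu)(\sigma\delta).\tag{3}$$
By monotonicity, $\mathbb E|\partial_ix_i|=b_i$. Induction now shows that, for every choice of the vectors, each of $u^l$, $y_i^l$ and (for $l<m$) $x_i^l$ is bounded by 1 and satisfies $\mathbb E_\sigma|\partial_i(\cdot)|\le b_i$. In particular $|\nu_l|\le b_i$. Also, $\nu_1=\lambda_1b_i$.

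Condition on the vectors of levels below $l$, which fixes $u^l$ and $\nu_l$. With $\xi(\sigma)=\sigma_iu^l(\sigma)$,
$$\sigma_iy_i^l(\sigma)=2^{-k_l}\sum_a\xi(\sigma\delta^l(a)).\tag{4}$$
The points $\sigma\delta^l(a)$ are uniform and three-wise independent. Indeed, their coordinates are given by independent uniform affine functions of $a\in\mathbb F_2^{k_l}$, and any three distinct points of that space are affinely independent. For $l=m$, computing the variance of (4) and using $\tau_{m+1}<2b_i$ gives
$$\mathbb E|\sigma_iy_i^m-\nu_m|\le2^{-k_m/2}=\tau_{m+1}^2\le b_i/k_1.\tag{5}$$

It remains to compare $\nu_m$ with $b_i$. Let $l<m$, and write $f=x_i^l$, $\tau=\tau_{l+1}$ and $M=2^{k_l}$. Let $\bar u$ be the average of $u^l$ over the signs in $J_l$. Then (4) holds with $f,\bar u$ in place of $y_i^l,u^l$, and $\mathbb E_\sigma\partial_if=\nu_l$.

Given one point $\sigma\delta^l(a)$, the other $M-1$ terms in (4) are pairwise independent with mean $\nu_l$. Hence
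$$\mathbb E\big((\sigma_if-\nu_l)^2\mid\sigma\delta^l(a)\big)\le\frac{4+(M-1)}{M^2}\le\frac4M=4\tau^4.$$
Since $|\nu_l|\le b_i\le\tau/2$, the conditional probability that $|f|>\tau$ is at most $16\tau^2$. By (3), $|\partial_if(\sigma)|\le M^{-1}\sum_a|\partial_i\bar u|(\sigma\delta^l(a))$. Conditioning on $\sigma\delta^l(a)$ in the term with index $a$, we obtain
$$\mathbb E\,|\partial_if|\chi_{\{|f|>\tau\}}\le16\tau^2b_i.\tag{6}$$

The difference $\partial_i\psi_{l+1}(\lambda_{l+1}f)-\lambda_{l+1}\partial_if$ vanishes if $|f|\le\tau$ for both values of $\sigma_i$, and its absolute value is always at most $2|\partial_if|$. As $\partial_if$ does not depend on $\sigma_i$, (6) yields
$$\mathbb E|\nu_{l+1}-\lambda_{l+1}\nu_l|\le4\,\mathbb E\,|\partial_if|\chi_{\{|f|>\tau\}}\le64\tau^2b_i\le b_i/k_{l+1}.$$
Thus $\mathbb E|\nu_{l+1}-\nu_l|\le2b_i/k_{l+1}$, and
$$\mathbb E|\nu_m-b_i|\le b_i\Big(\frac1{k_1}+\sum_{l\ge2}\frac2{k_l}\Big)\le\frac{2b_i}{k_1}.$$
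Together with (5), this proves the lemma. ∎

### 3.2 Realizing the Averages

We now produce (2) by the permitted operations, for any fixed choice of the vectors $v^l_j$. Put $\alpha_l=2\tau_lk_l^2$ and $R=9k_1^3$. Since $\alpha_l=2k_l^{-2}$ for $l\ge2$,
$$\alpha_m\le\tau_l\quad\text{for }m>l,\qquad2+2\sum_lk_l\alpha_l\le R.\tag{7}$$
A convex set is *prepared for level $l$* if it contains 0 and all the vectors $\alpha_mv^m_j$ with $l\le m\le L$. Let $\Psi_l$ be the contraction which applies $\psi_l$ to the coordinates in $I_l$ and leaves the others unchanged.

**Lemma 6.**

1. *Let $T\subset[-1,1]^n$ contain $0$ and $\mathbf 1$, and let $\theta\in[0,1]^n$. Then $RT$ has a convex descendant $K_0$ of depth 2 which contains $\theta\cdot\mathrm{conv}(T)$ and is prepared for level 1.*
2. *If $K$ is prepared for level $l$, then $\mathrm{conv}\,\Psi_l(K)$ is prepared for level $l+1$. For any points $z_a\in K$, it contains*
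$$2^{-k_l}\sum_a\delta^l(a)\Psi_l(\lambda_lz_a).$$

*Proof.* The set $\mathrm{conv}(RT)$ contains $\mathrm{conv}(T)$ and the segment $[0,R]\mathbf 1$. Let $\varphi_i(t)=\theta_it$ on $[-1,1]$ and $\varphi_i(t)=\theta_i(2-t)$ on $[1,2]$. By (7), we can place nonoverlapping intervals in $[2,R]$, one of length $2\alpha_l$ for each pair $(l,j)$. On the interval of $(l,j)$, let $\varphi_i$ be the symmetric tent of height $\alpha_l(v^l_j)_i$. Extend $\varphi_i$ continuously so that it is locally constant elsewhere. Then $K_0=\mathrm{conv}\,\varphi(\mathrm{conv}(RT))$ has the required properties.

For 2, (7) shows that $\Psi_l$ fixes 0 and the vectors $\alpha_mv^m_j$ with $m>l$. Moreover,
$$\lambda_lz_a+2\tau_lh^l(a)=\lambda_lz_a+\frac1{k_l^2}\sum_ja_j\alpha_lv^l_j\in K.$$
By (1), $\Psi_l$ maps this point to $\delta^l(a)\Psi_l(\lambda_lz_a)$. Averaging over $a$ completes the proof. ∎

### 3.3 Application: A Fixed Sample

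**Theorem 3.** *There is an absolute constant $c$ such that every $T\subset[-1,1]^n$ containing $0$ and $\mathbf 1$ satisfies*
$$c\,r(T)\le\sup\{r(Q):Q\text{ is a box contained in a descendant of }T\}\le r(T).$$

*Proof.* The upper bound follows from Lemma 1. For the lower bound we may assume that $T$ is finite. Take a selector, average it over the signs of the coordinates with zero gain, and delete those coordinates. This is permitted, since a contraction can send them to 0. We obtain a monotone map $x$ into $\mathrm{conv}(T)$ with positive gains which sum to $r(T)$.

For $i\in J_l$ put $e_i=\mathbb E_\sigma|\sigma_iy_i^l-b_i|$. By Lemma 5, we can fix the vectors $v^l_j$ so that $\sum_ie_i\le3r(T)/k_1$.

Take $K_0$ from Lemma 6 with $\theta=\mathbf 1$. Let $K_l$ be the result of applying Lemma 3 to $\mathrm{conv}\,\Psi_l(K_{l-1})$, with $J=J_l$ and $\beta_i=b_i/4$. The vectors of later levels vanish on $J_l$, so $K_l$ is prepared for level $l+1$.

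We claim that for each $\sigma\in\{-1,1\}^{I_{l+1}}$ there is a box $Q^l(\sigma)$ in the coordinates outside $I_{l+1}$ such that
$$\{x^l(\sigma)\}\times Q^l(\sigma)\subset K_l.\tag{8}$$
For $l=0$ this says that $x(\sigma)\in K_0$. If it holds for $l-1$, then by Lemma 6 and (2), $\mathrm{conv}\,\Psi_l(K_{l-1})$ contains $\{y^l(\sigma)\}\times\widetilde Q(\sigma)$ for every $\sigma\in\{-1,1\}^{I_l}$, where
$$\widetilde Q(\sigma)=\lambda_l2^{-k_l}\sum_aQ^{l-1}(\sigma\delta^l(a)).$$

Fix the signs in $I_{l+1}$. Apply part 2 of Lemma 3 to the map $\sigma_{J_l}\mapsto(y^l(\sigma),q(\sigma))$, where $q(\sigma)\in\widetilde Q(\sigma)$ is arbitrary. The box obtained in the coordinates $J_l$ does not depend on $q$. Hence (8) holds with $Q^l$ equal to the product of that box and the Minkowski average of $\widetilde Q$ over the signs in $J_l$.

Let $s_l$ be the expected sum of the side lengths of $Q^l$. Side lengths add under Minkowski addition, so
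$$s_l=\lambda_ls_{l-1}+\sum_{i\in J_l}\frac{b_i}4\Pr\{|d_i|\ge b_i/2\}.$$
Here $d_i$ is a conditional expectation of $\sigma_iy_i^l$. Therefore $\mathbb E|d_i-b_i|\le e_i$, and the probability is at least $1-2e_i/b_i$. It follows that
$$s_L\ge\Big(\prod_l\lambda_l\Big)\frac14\sum_i(b_i-2e_i)\ge\frac{r(T)}5.$$
Since $I_{L+1}$ is empty, $Q^L$ is a single box in $K_L$, and $r(Q^L)\ge r(T)/10$. Rescaling by $1/R$ proves the theorem. ∎

Adding $0$ and $\mathbf 1$ to a subset of $[-1,1]^n$ increases $r$ by at most $2\sqrt n$. We do not know whether Theorem 3 holds without these two points.

## 4 Depth Estimates

The descendant constructed in Theorem 2 has depth proportional to $n$. In this section we show that for classes in $B(L_\infty(\Omega))$ containing 0 and 1, the depth can be bounded in terms of $\varepsilon$ alone, and we prove that our bound is optimal.

### 4.1 The Upper Bound

When all the gains are equal, no signs are averaged out in Section 3.1, and Lemma 3 can be replaced by Sauer's lemma [16]. That lemma states that a subset of $\{-1,1\}^m$ with more than $\sum_{j\le d}\binom mj$ elements realizes all sign patterns on some $d+1$ coordinates. We also use the estimate $\sum_{j\le\eta m}\binom mj\le2^{H(\eta)m}$ for $\eta\le1/2$, where $H$ is the binary entropy.

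**Theorem 4.** *There is an absolute constant $c$ with the following property. Let $F\subset B(L_\infty(\Omega))$ contain the constants 0 and 1, and let $0<\varepsilon\le1$. If $r_n(F)\ge\varepsilon n$, then $F$ has a descendant $G$ of depth at most $\log^*(1/\varepsilon)+3$ with $\mathrm{fat}_{c\varepsilon}(G)\ge n$.*

*Proof.* Put $N=1024n$, $m=16n$ and $\beta=\varepsilon/200$. By Lemma 2, $r_N(F)/N\ge\varepsilon/46$. By Lemma 4, some selector has $m$ gains $b_i\ge\beta$. Average it over the other signs, delete the other coordinates, and multiply coordinate $i$ by $\theta_i=\beta/b_i$. We obtain a monotone map $x$ into $\theta\cdot\mathrm{conv}(T)$, where $T$ is the restriction of $F$ to $m$ sample points. All the gains of $x$ equal $\beta$.

Thus $J_L$ consists of all $m$ coordinates, and $x^l=y^l$ for $l<L$. By Lemma 5, we can fix the vectors $v^l_j$ so that
$$\mathbb E_\sigma\sum_i|\sigma_iy_i^L-\beta|\le3\beta m/k_1.\tag{9}$$
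Take $K_0$ from Lemma 6 and put $K_l=\mathrm{conv}\,\Psi_l(K_{l-1})$. Then $K_L$ is a descendant of $RT$ of depth $L+2$, and it contains $y^L(\sigma)$ for every $\sigma$.

If $L\ge2$, then $2\beta\le k_L^{-4}$, which implies that $k_L\le1/\varepsilon$. Since $k_{l+1}/32\ge2^{k_l/32}$, we have $k_L\ge\mathrm{tow}(L)$. In all cases, therefore, $L+2\le\log^*(1/\varepsilon)+3$.

Let $B(\sigma)=\{i:\sigma_iy_i^L(\sigma)<\beta/2\}$. By (9), $\mathbb E|B(\sigma)|\le6m/k_1$, so $|B(\sigma)|\le m/100$ for at least half of the sign vectors. There are at most $2^{0.09m}$ sets of that size. Hence at least $2^{0.91m-1}$ sign vectors share one such set $B$.

The restrictions of these vectors to the complement of $B$ number at least
$$2^{0.9m-1}>2^{0.82m}\ge\sum_{j\le m/4}\binom mj,$$
where we used $m\ge16$. By Sauer's lemma they realize all sign patterns on more than $m/4\ge n$ coordinates. These coordinates are $\beta/2$-shattered by $K_L$, with $s=0$. Rescaling gives the theorem with $c=1/(400R)$. ∎

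### 4.2 Classes with Polynomial Fat-Shattering Dimension

For the lower bound, we count the pieces needed to cover a set by sets of small Rademacher average. Contractions and translations do not increase this count, and a convex hull costs about one exponential. The next lemma is in the spirit of the estimates for convex hulls in [5].

**Lemma 7.** *If $T$ is covered by $M$ sets with $r\le w$, then $\mathrm{conv}(T)$ is covered by $(M^2+1)^M$ sets with $r\le w+r(T)/M$.*

*Proof.* We may take the covering sets $T_j$ to be nonempty subsets of $T$. A point of $\mathrm{conv}(T)$ has the form $\sum_jp_jz_j$, where $z_j\in\mathrm{conv}(T_j)$ and $(p_j)$ is a probability vector. Round each $p_j$ down to a multiple $p'_j$ of $M^{-2}$. The point then lies in
$$\sum_jp'_j\,\mathrm{conv}(T_j)+\Big(1-\sum_jp'_j\Big)\mathrm{conv}(T),$$
and $1-\sum_jp'_j\le1/M$. There are at most $(M^2+1)^M$ such sets. The claim follows because $r$ is nonnegative, positively homogeneous and additive under Minkowski sums. ∎

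**Theorem 5.** *Let $F\subset B(L_\infty(\Omega))$ satisfy $\mathrm{fat}_t(F)\le\gamma t^{-p}$ for all $t>0$, where $0<p<2$. For every $a>0$ there is a constant $C_{a,\gamma,p}$ such that, for $0<\varepsilon<1$, every descendant $G$ of $F$ with $\mathrm{fat}_\varepsilon(G)\ge a\varepsilon^{-2}$ has depth at least $\log^*(1/\varepsilon)-C_{a,\gamma,p}$.*

*Proof.* Let $L$ be the depth of $G$, and restrict $G$ to $n=\lceil a\varepsilon^{-2}\rceil$ points which it $\varepsilon$-shatters. The restriction is a descendant of a set $T=F/\omega$.

Since $p<2$, the entropy integral in Theorem 1 converges at zero, uniformly in the sample. Hence $r(T)\le A\sqrt n$, where $A$ depends only on $\gamma$ and $p$. For the same reason, intersecting $T$ with balls of a sufficiently small radius covers it by $M_0$ sets with $r\le\sqrt{an}/4$, where $M_0$ depends only on $a,\gamma,p$. We may assume that $M_0\ge\max\{5,8A/\sqrt a\}$.

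Put $M_{l+1}=(M_l^2+1)^{M_l}$. By Lemmas 1 and 7, the restriction of $G$ is covered by $M_L$ sets with
$$r\le\frac{\sqrt{an}}4+A\sqrt n\sum_{l\ge0}\frac1{M_l}\le\frac{\sqrt{an}}2\le\frac{\varepsilon n}2.$$
One of these sets contains shattering vectors for a family $\Sigma$ of at least $2^n/M_L$ sign patterns. Subtracting the shattering levels and truncating at $\pm\varepsilon$ maps these vectors onto $\varepsilon\Sigma$. By Lemma 1, $r(\Sigma)\le n/2$.

The function $f(\sigma)=\max_{\sigma'\in\Sigma}\langle\sigma,\sigma'\rangle$ equals $n$ on $\Sigma$ and changes by at most 2 when one sign is changed. The bounded differences inequality [3, Theorem 6.2] gives $\Pr\{f\ge\mathbb Ef+u\}\le e^{-u^2/2n}$. Taking $u=n/2$, we find that $M_L\ge e^{n/8}$.

On the other hand, $M_l\ge5$ implies that $M_{l+1}^3\le2^{3M_l^2}\le2^{M_l^3}$. Therefore
$$\log^*\big(e^{a/(8\varepsilon^2)}\big)\le L+\log^*(M_0^3),$$
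and the theorem follows. ∎

If $F$ contains 0 and 1, then Lemma 2 gives $\mathrm{rav}_\varepsilon(F)\ge\lfloor1/(8\varepsilon^2)\rfloor$. Thus the depth in Theorem 4 is optimal up to an additive constant for every such class that satisfies the hypothesis of Theorem 5. This includes the class consisting of the two constants alone.
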